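# An Information Criterion for Randomly Initialized Descent on Morse–Smale Landscapes

Claude

*Autonomous unpublished manuscript*

#### Abstract

We compute how much gradient descent (GD) overfits $N$ training points when it starts at random on a non-convex landscape and runs for any length of time. We work in fixed dimension, with a smooth initial density and smooth losses that confine descent to a ball. When descent on the test loss is Morse–Smale, we expand the expected test loss and generalization gap to all orders in $1/N$, uniformly in the number of updates. At long times, the gap's leading coefficient is Takeuchi's penalty plus a flux across the boundaries between basins. This flux can have any size and either sign, and the losses near the minima do not determine it. The same formula governs stochastic descent (SGD) at vanishing learning rate, for any batch size and any ordering within epochs, on long but subexponential runs. If the test loss is only Morse, GD's gap is $O(N^{-p})$ for some $p>1/2$. Every $p\in(1/2,1)$ is the exact exponent for some quartic loss in two weights.

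## 1 Introduction

The criteria of Akaike [1974] and Takeuchi [1976] measure overfitting at the minimum where training stops. They predict that test loss exceeds train loss by $\operatorname{tr}(CH^{-1})/N$ on average, where $C$ is the gradient covariance and $H$ the Hessian. Tenka [2020] derived a finite-time form of this penalty for GD started at a test minimum, by an expansion valid near the starting point.

A randomly initialized run travels far and passes near saddles. The data then influence which minimum it finds, and its sensitivity to the data can grow exponentially with time. We analyze such runs from start to finish. Under a classical transversality condition, averaging over the start removes the exponential growth at every order of perturbation theory. This yields the exact $1/N$ law of overfitting, which contains a term absent from Takeuchi's penalty. Without transversality, even the rate $1/N$ can fail. The body states and interprets these results, and the appendices prove them.

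### 1.1 Example of a gap computation with two basins

**Main Idea** (Informal). On a Morse–Smale landscape, a small change in the data can be offset by a small change in the start, so that the entire trajectory barely moves. An average over random starts absorbs this offset. Only two parts of training then matter: the early updates, which choose the basin, and the late updates, which place the weight within it.

**Example 1.** Let $l_x(\theta)=(\theta^2-1)^2/4-x\theta$, where $x=\pm1$ is a fair sign, and draw the start from a density $\rho$. A training set with mean $\delta$ has minima near $\pm1+\delta/2$ and a maximum near $-\delta$. The shift of the maximum transfers probability $\rho(0)\delta$ from the left basin to the right one. So the mean final weight moves by $(1/2+2\rho(0))\delta+O(\delta^2)$. Test loss minus train loss is $\delta\theta$, so its expectation is, to leading order,

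$$\frac1N\Big(\frac12+2\rho(0)\Big).$$

Takeuchi's penalty is the $1/2$. The other term comes from the basin boundary.

**Remark 1.** In one dimension the boundary is a point, and this computation is elementary. In general, the boundaries are stable manifolds that accumulate on one another. Theorem 4 shows that basin probabilities can then fail to be differentiable in the data.

### 1.2 Background, notation, and assumptions

Let $l_x(\theta)$ be the loss of weight $\theta\in\mathbb R^d$ on a datapoint $x\sim\mathcal D$. The test loss is $l=\mathbb E_x l_x$, and $g_x=l_x-l$ is the noise. Put $H=\nabla^2l$ and $C=\mathbb E_x[\nabla g_x\nabla g_x^\top]$. For $N$ independent training points, write $l_n,g_n$ for the corresponding functions, $\bar g=\frac1N\sum_n g_n$, and $\hat l=l+\bar g$.

Fix a closed ball $K$ centered at $0$, and let $\|\cdot\|_r$ be the $C^r(K)$ norm. We assume the following throughout.

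- **Smoothness and confinement.** Each $l_x$ is smooth near $K$, and $\sup_x\|l_x\|_r<\infty$ for every $r$. On $\partial K$, the quantity $\theta\cdot\nabla l_x(\theta)$ has a positive lower bound independent of $x$.
- **Random start.** The start $\theta_0$ is independent of the data. It has a smooth density $\rho$ with compact support in the interior of $K$.
- **Morse condition.** $H$ is invertible at every critical point of $l$ in $K$.

A learning rate $\eta>0$ is *admissible* if $\eta\sup_{x,\theta\in K}\|\nabla^2l_x(\theta)\|<1$ and all the maps $\mathrm{id}-\eta\nabla l_x$ send $K$ into one smaller concentric ball. Every small $\eta$ is admissible, and we use only admissible rates. GD is the iteration $\theta_{t+1}=\theta_t-\eta\nabla\hat l(\theta_t)$. We study

$$\mathrm{test}_{N,T}=\mathbb E\,l(\theta_T),\qquad \mathrm{gap}_{N,T}=\mathbb E\,[\,l(\theta_T)-\hat l(\theta_T)\,],$$

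where expectations cover both the data and the start.

The *reference map* $f$ is either the *GD map* $\mathrm{id}-\eta\nabla l$ or the *flow map*, which follows $-\nabla l$ for unit time. In both cases $f$ is injective, has invertible derivative, and strictly decreases $l$ away from critical points. Every orbit converges to a critical point. By the stable manifold theorem, almost every orbit converges to a local minimum.

We call $f$ **Morse–Smale** if, along every two-sided orbit $(\vartheta_t)_{t\in\mathbb Z}$ in $K$, the recursion

$$w_{t-1}=Df(\vartheta_t)^\top w_t\tag{1}$$

has no nonzero bounded solution. This is the dual form of Smale's condition that stable and unstable manifolds meet transversally. Smale's condition implies it, because a bounded solution annihilates the tangent spaces of both manifolds.

The condition always holds when $d=1$, and it is the generic case for gradient flows [Smale, 1961; Palis and de Melo, 1982]. If the flow map is Morse–Smale, so is the GD map for all small $\eta$ (Appendix B.1).

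The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the landscape, on $\rho$, on orders of differentiation, and, for GD, on $\eta$. **They never depend on $N$ or $T$.** The same applies to the positive constants $c$ and $\Lambda$.

### 1.3 Related work

Takeuchi's penalty was adapted to networks by Murata et al. [1994] and to smooth statistical functionals by Konishi and Kitagawa [1996]. Naganuma et al. [2026] study it for networks near the kernel regime. Watanabe [2010] treats singular models under Bayesian inference. For fixed $T$, our coefficient $\Gamma_T$ is the Konishi–Kitagawa penalty evaluated with an unrolled influence function, as in Hara et al. [2019]. Our contribution is the uniformity in $T$ and the resulting limit. Boundary terms also appear in the degrees of freedom of discontinuous estimators in Gaussian regression [Tibshirani, 2015; Mikkelsen and Hansen, 2018]. These are the closest precedents for our flux term.

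Stability arguments [Bousquet and Elisseeff, 2002] give non-convex bounds that grow with training time [Hardt et al., 2016]. Injecting Gaussian noise at each step permits time-independent bounds [Farghly and Rebeschini, 2021]. Mei et al. [2018] match the critical points of Morse train and test landscapes, and Gonen and Shalev-Shwartz [2017] study exact risk minimizers under strict saddle assumptions. For losses that are strongly convex near each local minimum, Yi et al. [2022] obtain rates $\tilde O(1/N)$ when the train loss has no spurious minima, and $\tilde O(N^{-1/2})$ in general. For randomly initialized GD in our setting, we improve the exponent $1/2$ for the gap on every Morse landscape. In the Morse–Smale case we find the exact $1/N$ coefficient, with spurious minima allowed.

Our proof borrows from dynamics. The link between transversality and shadowing is classical [Robbin, 1971; Mañé, 1977; Pilyugin, 1999], and we choose shadows by least squares, as do Wang et al. [2014]. Measuring the volume of the manifold of orbits is an idea from Gromov [1987] and Yomdin [1987]. Ruelle [1997] differentiates long-run averages on hyperbolic attractors. Dang and Rivière [2019] describe the long-time correlations of a fixed Morse–Smale gradient flow. Our Key Lemma instead bounds derivatives of every order with respect to time-dependent perturbations, uniformly in the run's length.

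## 2 Theory, for descent from a random start

Let $f$ be the GD map. Let $\vartheta_t=f^t(\theta_0)$ be the noiseless trajectory, and $\rho_t$ its density. Define

$$\Gamma_T=\eta\sum_{t=0}^{T-1}\mathbb E_{\theta_0,x}\Big[\nabla g_x(\vartheta_T)\cdot Df^{T-t-1}(\vartheta_{t+1})\,\nabla g_x(\vartheta_t)\Big].\tag{2}$$

Each term carries a datapoint's noise from time $t$ to time $T$, then measures it with the same datapoint. On a trajectory that rests at a minimum, the sum is $\operatorname{tr}[CH^{-1}(I-(I-\eta H)^T)]$. This is the discrete form of the gap coefficient in Tenka [2020, Corollary 2].

Let $m_k$ be the local minima of $l$, with basins $U_k$ and probabilities $\pi_k=\int_{U_k}\rho$. At step $t$, the noise of datapoint $x$ induces the probability current

$$j_{x,t}=-\eta\,\rho_{t+1}\,(\nabla g_x)\circ f^{-1},$$

extended by zero outside $f(K)$. The total *outflow* that $x$ causes from basin $k$ is

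$$F_k(x)=\sum_{t\ge0}\int_{U_k}\operatorname{div}j_{x,t}.$$

When $\partial U_k$ is regular, each integral is the flux through $\partial U_k$. Our proofs need no such regularity. Finally, put

$$\boxed{\;\Gamma_\infty=\sum_k\pi_k\operatorname{tr}\big[C(m_k)H(m_k)^{-1}\big]+\sum_k\operatorname{Cov}_x\big(l_x(m_k),F_k(x)\big).\;}\tag{3}$$

The first sum averages Takeuchi's penalty over basins. The second is positive when datapoints tend to push probability away from the minima that fit them badly.

### 2.1 Main results

**Theorem 1** (All Orders, All Times). *Suppose the GD map is Morse–Smale. There are coefficients $a_j(T),b_j(T)$, each convergent as $T\to\infty$, such that for every $k\ge1$,*

$$\sup_T\Big|\mathrm{test}_{N,T}-\sum_{j=0}^k\frac{a_j(T)}{N^j}\Big|+\sup_T\Big|\mathrm{gap}_{N,T}-\sum_{j=1}^k\frac{b_j(T)}{N^j}\Big|\lesssim\frac1{N^{k+1}}.$$

*Moreover, $b_1(T)=\Gamma_T$.*

**Theorem 2** (The Long-Term Penalty). *Suppose the GD map is Morse–Smale. Then the series $F_k(x)$ converges absolutely, uniformly in $x$, and $\Gamma_T\to\Gamma_\infty$. Hence $N\,\mathrm{gap}_{N,T}\to\Gamma_\infty$ as $N,T\to\infty$ at any relative rate.*

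SGD replaces $\hat l$ at step $t$ by the mean loss over a batch of $B$ training points. We fix the batches' indices independently of the data and the start. Let $w_{tn}$ be $\eta/B$ times the multiplicity of point $n$ in batch $t$. Let $w_\star$ be the largest total weight that one point receives in at most $\lceil2/\eta\rceil$ consecutive steps.

Define $\Gamma_\infty^{\rm flow}$ by (3), using the basins and densities of gradient flow and the outflow $F_k(x)=-\int_0^\infty\int_{U_k}\operatorname{div}(\rho_\sigma\nabla g_x)\,d\sigma$.

**Theorem 3** (SGD). *Suppose the flow map is Morse–Smale. Along any sequence of SGD schedules with*

$$\eta\to0,\qquad\eta T\to\infty,\qquad w_\star\log(TB)\to0,$$

*we have $N\,\mathrm{gap}_{N,T}\to\Gamma_\infty^{\rm flow}$.*

If each epoch partitions the data into batches, then $w_\star\le2\eta/B+3/N$ for $\eta\le1$. The last hypothesis then holds whenever $\log(TB)=o(\min(N,B/\eta))$. In this range, one-pass SGD, reshuffled SGD, cyclic SGD and full-batch GD share one penalty.

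### 2.2 Insights from the expansion

#### 2.2.1 A random start keeps GD stable for all time

**Corollary 1.** *Suppose the GD map is Morse–Smale. With probability $1-O(e^{-cN})$, the training set has the following property. For every $T$, replacing any one point by any other datapoint changes the law of $\theta_T$ over the random start by $O(1/N)$ in Wasserstein-1 distance.*

No such bound holds for each start separately. In Example 1, one replacement can move the final weight from one minimum to the other.

#### 2.2.2 The training set suffices to estimate the penalty

Let $\hat\Gamma_T$ be (2) with the empirical distribution in place of $\mathcal D$, both in the dynamics and in the noise. The corresponding information criterion is the train loss averaged over starts, plus $\hat\Gamma_T/N$.

**Corollary 2.** *Suppose the GD map is Morse–Smale. For every $T$ and $1\le y\le cN$, we have $|\hat\Gamma_T-\Gamma_T|\lesssim\sqrt{y/N}$ with probability at least $1-3e^{-y}$.*

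The average over starts is essential. For a fixed start in $U_k$, the sum in (2) tends to Takeuchi's penalty at $m_k$. The flux term comes from ever rarer starts with ever larger sensitivities.

#### 2.2.3 Minima do not determine overfitting

**Corollary 3.** *Let $d=1$. For each local maximum $s$ of $l$ in the interior of $K$, let $s_-<s<s_+$ be the adjacent minima. The second sum in (3) equals*

$$\sum_s\frac{\rho(s)}{|l''(s)|}\operatorname{Cov}_x\big(l_x(s_+)-l_x(s_-),\;l_x'(s)\big).$$

*In Example 1 with $\rho(0)>0$, one can give $\Gamma_\infty$ any real value without changing $l$, and without changing any $l_x$ on $\{|\theta|\ge1/2\}$.*

So no measure of flatness or noise at the minima determines the leading expected gap, or even its sign.

#### 2.2.4 Saddles can change the exponent

**Theorem 4** (Without Transversality).

*(a) Under the standing assumptions alone, there is $\alpha>0$ such that GD satisfies $\sup_T|\mathrm{gap}_{N,T}|\lesssim N^{-(1+\alpha)/2}$.*

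*(b) For every $\alpha\in(0,1)$, there are quartic losses on $\mathbb R^2$, a ball, a density and a learning rate that satisfy the standing assumptions and for which GD has*

$$\mathrm{gap}_{N,T}\asymp N^{-(1+\alpha)/2}$$

*for all large $N$ and all $T\ge T_0(N)$. Every local minimum of this test loss is global.*

## 3 Applying the theory

### 3.1 Solvable landscapes

#### 3.1.1 A small initialization can make the flux dominate

Take $d$ independent copies of Example 1 and add their losses. Draw each initial coordinate from $\sqrt d\,\varrho(\sqrt d\,\cdot)$, where $\varrho$ is a fixed smooth density supported in $[-1,1]$ with $\varrho(0)>0$. The start then has norm of order one. The coordinates decouple, so Corollary 3 gives, for each $d$,

$$\Gamma_\infty=\frac d2+2\varrho(0)\,d^{3/2}.$$

Takeuchi's term is proportional to the number of parameters. The flux term is larger by a factor of order $\sqrt d$.

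#### 3.1.2 A connection between saddles amplifies sampling noise

Theorem 4(b) uses a fair sign $x$ and the losses

$$l_x(a,b)=\tfrac14\big(a^2-(\lambda+1)b^2-1\big)^2+\tfrac14(b^2-1)^2-xb.\tag{4}$$

The test loss has a saddle at the origin with Hessian $\operatorname{diag}(-1,\lambda)$. The line $b=0$ connects it to saddles at $(\pm1,0)$, where the sign of $b$ selects a minimum. Runs that linger at the origin are squeezed toward this line. A sample mean $\delta$ therefore redirects a fraction of order $|\delta|^\alpha$ of all runs, where

$$\alpha=\frac{\log(1+\eta)}{-\log(1-\eta\lambda)},$$

provided $\alpha<1$. The exponent of overfitting is thus set by the eigenvalues at a saddle.

### 3.2 Conclusion

On smooth Morse–Smale landscapes, randomly initialized descent has an expected gap of $O(1/N)$ at all times. Its leading coefficient accounts both for displacement within a basin and for the choice among basins. On other Morse landscapes, the second effect can be polynomially larger than the first.

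Our constants are not uniform in dimension or near failures of transversality. We do not cover nonsmooth losses or the manifolds of minima found in overparameterized networks. Corollary 2 is a statistical guarantee, and we make no claim about the cost of evaluating $\hat\Gamma_T$.

## Broader impacts

This work is theoretical. It cautions against certifying a model's generalization from curvature at the final weight alone, since that can miss the leading term of the expected gap.

## Organization of the appendices

Appendix A proves a deterministic bound on how averages over the start respond to perturbed dynamics. Appendix B applies it to sampled data, then treats landscapes without transversality.

## A How to differentiate averages over the start

### A.1 A key lemma

Let $u=(u_0,\dots,u_{T-1})$ be smooth vector fields on $K$, and write $\|u\|_r=\max_t\|u_t\|_r$. For a smooth function $\varphi$, set

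$$\Phi_T(u;\varphi)=\int\rho\cdot\varphi\circ(f+u_{T-1})\circ\cdots\circ(f+u_0).$$

This is defined whenever the maps preserve $K$, as they do for small $u$. Derivatives $D^k\Phi_T$ are directional derivatives in $u$.

**Key Lemma.** *Let the reference map $f$ be Morse–Smale. There are $\delta_0,c>0$ such that, with $\kappa_t=e^{-ct}+e^{-c(T-t)}$, for all $T$, all $k\ge1$ and all $\|u\|_1<\delta_0$,*

$$\big|D^k\Phi_T(u;\varphi)[X^1,\dots,X^k]\big|\lesssim\|\varphi\|_k\,\Big(\max_t\kappa_t\|X_t^1\|_k\Big)\prod_{j=2}^k\|X^j\|_k.$$

*The implied constant depends only on $f,K,\rho,k$ and an upper bound for $\|u\|_{k+1}$.*

We pair each noiseless orbit with a nearby perturbed orbit, then use the pairing as a change of variables. Its Jacobian may be large at individual points, but we bound its integral.

### A.2 From transversality to a right inverse

For an orbit $\vartheta=(\vartheta_0,\dots,\vartheta_T)$ of $f$ in $K$, define $A:(\mathbb R^d)^{T+1}\to(\mathbb R^d)^T$ by

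$$(Av)_t=v_{t+1}-Df(\vartheta_t)v_t.$$

**Lemma 1.** *If $f$ is Morse–Smale, then $M=(AA^\top)^{-1}$ exists. For some $c>0$, its blocks satisfy $|M_{st}|\lesssim e^{-3c|s-t|}$, uniformly over orbits and over $T$.*

*Proof.* With the convention $w_{-1}=w_T=0$, we have $(A^\top w)_t=w_{t-1}-Df(\vartheta_t)^\top w_t$ for $0\le t\le T$. We first show

$$\|w\|_{\ell^\infty}\lesssim\|A^\top w\|_{\ell^\infty}.\tag{5}$$

If this fails, there are orbits and sequences with $\|w\|_{\ell^\infty}=1$ and $\|A^\top w\|_{\ell^\infty}\to0$. Shift time so that $|w_0|=1$, and pass to a pointwise convergent subsequence. The limit is a nonzero bounded solution of (1) along an orbit indexed by an interval of $\mathbb Z$. If that interval has an endpoint, the zero boundary value and the invertibility of $Df$ force $w=0$. Otherwise the Morse–Smale condition forces $w=0$. This contradiction proves (5).

Apply (5) to the sequence $e^{-\epsilon|t-s|}w_t$. Commuting this weight with $A^\top$ costs $O(\epsilon)$ times the weighted norm of $w$. For a small fixed $\epsilon$ we absorb that cost and obtain

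$$|w_s|\lesssim\max_t e^{-\epsilon|t-s|}|(A^\top w)_t|.$$

Squaring and summing gives $\|w\|_{\ell^2}\lesssim\|A^\top w\|_{\ell^2}$. So $AA^\top$ has spectrum in a fixed interval $[\Lambda^{-1},\Lambda]$, and

$$M=\Lambda^{-1}\sum_{j\ge0}(I-AA^\top/\Lambda)^j.$$

Since $AA^\top$ is block tridiagonal, only terms with $j\ge|s-t|$ contribute to $M_{st}$. This gives the decay, as in Demko et al. [1984]. ∎

We fix this $c$ for the rest of Appendix A. The operator $R=A^\top M$ is a right inverse of $A$, and it has the same decay.

### A.3 From itineraries to volumes

**Lemma 2.** *For every small $r>0$, there are an integer $n_0$ and a finite partition of $K$ with the following properties. The cells have diameter at most $r$ and include a ball about each critical point. Every orbit spends at most $n_0$ times outside those balls, and changes cell at most $2n_0$ times. This does not require the Morse–Smale condition.*

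*Proof.* Take open balls so small that the image of each under $f$ misses all the others. Partition the remainder into small cells. Outside the balls, $l-l\circ f$ has a positive lower bound. Since $l$ is bounded, the number of visits there is bounded. Every change of cell begins or ends at such a visit. ∎

For a start $\vartheta_0\in K$, define the positive definite matrix

$$G(\vartheta_0)=\sum_{t=0}^Te^{-2ct}\,Df^t(\vartheta_0)^\top Df^t(\vartheta_0).$$

**Lemma 3.** *If $f$ is Morse–Smale, then $\int_K\sqrt{\det G}\lesssim1$.*

*Proof.* Let $\mathcal O_n\subset(\mathbb R^d)^{n+1}$ be the $d$-dimensional manifold of orbits $(\vartheta_0,\dots,\vartheta_n)$. We claim that its volume grows at most polynomially in $n$.

Group the orbits by the sequence of cells that they visit. By Lemma 2, there are polynomially many groups. Fix an orbit in one group, with its operators $A$ and $R$. If $y$ is the difference of any two orbits in that group, Taylor's theorem gives $|(Ay)_t|\lesssim r|y_t|$. Choose $r$ small enough that

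$$\|RAy\|_{\ell^2}\le\tfrac12\|y\|_{\ell^2}.$$

Now $I-RA$ is the orthogonal projection onto the $d$-dimensional space $\ker A$. On the group, this projection therefore has a $2$-Lipschitz inverse. Its image has diameter at most $r\sqrt{n+1}$. So the group has volume $\lesssim(n+1)^{d/2}$, and the claim follows.

By Cauchy–Binet, $\sqrt{\det G}$ is at most the sum of the absolute $d\times d$ minors of the matrix obtained by stacking the blocks $e^{-ct}Df^t$. Consider a minor whose latest row has time $n$. By the area formula, its absolute value integrates to at most $e^{-cn}\operatorname{vol}(\mathcal O_n)$. There are at most $(d(n+1))^d$ such minors. The resulting sum over all $n\ge0$ converges. ∎

### A.4 Proof of the Key Lemma

Choose a smaller concentric closed ball $K'$ whose interior contains $f(K)$ and $\operatorname{supp}\rho$. Let $\vartheta$ be the orbit of a start $\vartheta_0\in K'$.

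Call a positive sequence $\omega$ *slow* if $|\log(\omega_{t+1}/\omega_t)|\le2c$ for all $t$. Write $\|v\|_\omega=\max_t\omega_t|v_t|$. By Lemma 1, the operators $A,A^\top,M,R$ are bounded in these norms, uniformly over slow $\omega$.

**Step 1: pairing the orbits.** The sequence $\vartheta+v$ is an orbit of the maps $f+u_t$ exactly when $Av=Q(v)$, where

$$Q(v)_t=f(\vartheta_t+v_t)-f(\vartheta_t)-Df(\vartheta_t)v_t+u_t(\vartheta_t+v_t).$$

We solve

$$v=RQ(v).\tag{6}$$

We have $|Q(0)_t|\lesssim\delta_0$. The derivative $\partial_vQ$ is block diagonal, with blocks of size $\lesssim|v_t|+\delta_0$. So for small $\delta_0$, the map $RQ$ is a contraction on an $\ell^\infty$ ball of radius $O(\delta_0)$. After shrinking $\delta_0$, we also have $\vartheta_t+v_t\in K$, and

$$\|R\,\partial_vQ\|\le\tfrac12\quad\text{in every slow norm.}\tag{7}$$

Replace $u$ by $u+\sum_{j=1}^k\epsilon_jX^j$. By the implicit function theorem, the solution $v$ is smooth in $\vartheta_0$ and in $\epsilon$ near $0$.

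**Step 2: changing variables.** Put $h(\vartheta_0)=\vartheta_0+v_0$. For small $\delta_0$, the straight homotopy from the identity to $h$ keeps $\partial K'$ away from $\operatorname{supp}\rho$. Thus $h$ has degree one over $\operatorname{supp}\rho$. The degree formula, which does not need injectivity, gives

$$\Phi_T=\int_{K'}\rho(\vartheta_0+v_0)\;\varphi(\vartheta_T+v_T)\;\det Dh(\vartheta_0)\,d\vartheta_0.\tag{8}$$

**Step 3: differentiating the pairing.** Let $\partial_0$ differentiate in $\vartheta_0$ along a vector $\xi$, and let $\partial_j=\partial/\partial\epsilon_j$ for $j\ge1$. For $J\subseteq\{0,\dots,k\}$, write $\partial_J=\prod_{j\in J}\partial_j$, evaluated at $\epsilon=0$. In particular, $\partial_0$ occurs at most once.

Take the weight $\omega^0_t=e^{-ct}$. Let $\omega^1_t$ be either $e^{-ct}$ or $e^{-c(T-t)}$, and let $\omega^j=1$ for $j\ge2$. Every product $\omega^J=\prod_{j\in J}\omega^j$ is slow. Put

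$$\nu_0=\|\partial_0\vartheta\|_{\omega^0},\qquad\nu_j=\max_t\omega^j_t\|X^j_t\|_k\quad(j\ge1).$$

We claim that

$$\|\partial_Jv\|_{\omega^J}\lesssim\prod_{j\in J}\nu_j.\tag{9}$$

The operator $R$ does not depend on $\epsilon$. Writing a dot for $\partial_0$, we have

$$\dot R=\dot A^\top M-A^\top M(\dot AA^\top+A\dot A^\top)M.$$

The operator $\dot A$ is block diagonal, with blocks of size $\lesssim|\partial_0\vartheta_t|$. Hence, whenever $0\notin J$,

$$\|\dot Rz\|_{\omega^0\omega^J}\lesssim\nu_0\|z\|_{\omega^J}.\tag{10}$$

We prove (9) by induction on $|J|$. Step 1 gives the empty case. Apply $\partial_J$ to (6), and move the term $R\,\partial_vQ\,\partial_Jv$ to the left. Each remaining term is $R$ or $\dot R$ applied to a product formed separately at each time. Apart from bounded coefficients, its factors are among:

- derivatives $\partial_{J'}v$ with $J'\subsetneq J$;
- the sequence $\partial_0\vartheta$;
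- spatial derivatives, of order at most $k$, of some $X^j$.

Each index of $J$ is used exactly once in each term, so the weights multiply to $\omega^J$. The induction hypothesis and (10) bound every such term by the right side of (9). By (7), we may invert $I-R\,\partial_vQ$ with norm at most $2$. This proves (9).

**Step 4: integrating.** We have $\nu_0\le(\xi^\top G\xi)^{1/2}$ and $G\succeq I$. Evaluate (9) at time $0$, choosing $\omega^1_t=e^{-ct}$. For $J\subseteq\{1,\dots,k\}$, this gives

$$|\partial_Jv_0|+\big\|\partial_J\big(Dh\,G^{-1/2}\big)\big\|\lesssim\prod_{j\in J}\nu_j.$$

Evaluating at time $T$ with $\omega^1_t=e^{-c(T-t)}$ gives the corresponding bound for $|\partial_Jv_T|$. With either choice, $\nu_1\le\max_t\kappa_t\|X^1_t\|_k$.

Finally, $\det Dh=\sqrt{\det G}\,\det(Dh\,G^{-1/2})$, and $G$ does not depend on $\epsilon$. Apply $\partial_1\cdots\partial_k$ to the integrand in (8). By the product and chain rules, the result is bounded by $\sqrt{\det G}$ times the right side of the Key Lemma. Lemma 3 completes the proof. ∎

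## B Proofs of the results

### B.1 Two preliminary facts

**Concentration.** For deterministic coefficients $p_n$, any $r$, and any $y\ge1$,

$$\Big\|\sum_np_ng_n\Big\|_r\lesssim\Big(y\sum_np_n^2\Big)^{1/2}\quad\text{with probability at least }1-e^{-y}.\tag{11}$$

To see this, bound $\|\cdot\|_r$ by a Hilbert Sobolev norm. The $g_n$ are independent, centered and uniformly bounded in that norm. So the norm of the sum has mean $\lesssim(\sum p_n^2)^{1/2}$, and the bounded differences inequality gives (11). In particular, $\mathbb E\|\bar g\|_r^q\lesssim N^{-q/2}$ for each $q>0$. Also, $\|\bar g\|_r$ exceeds any fixed positive number with probability $O(e^{-cN})$.

**Small learning rates inherit transversality.** Suppose the GD maps fail to be Morse–Smale along a sequence $\eta\to0$. Sample each offending orbit and solution of (1) every $\lfloor1/\eta\rfloor$ steps. Shift and scale the sampled solution so that $|w_0|=1$ and $\sup_t|w_t|\le2$. The $\lfloor1/\eta\rfloor$-th iterate of the GD map converges in $C^1$ to the flow map. A pointwise subsequential limit is then a nonzero bounded solution of (1) for the flow map, which is therefore not Morse–Smale.

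### B.2 Theorems 1 and 2

*Proof of Theorem 1.* GD on $\hat l$ corresponds to the constant sequence $\hat u_t=-\eta\nabla\bar g$. Thus

$$\mathrm{test}_{N,T}=\mathbb E\,\Phi_T(\hat u;l),\qquad\mathrm{gap}_{N,T}=-\mathbb E\,\Phi_T(\hat u;\bar g).$$

Expand each integrand through total degree $2k+1$ in $\bar g$. By the Key Lemma, the Taylor coefficients are multilinear forms that are bounded in some norm $\|\cdot\|_r$, uniformly in $T$.

On the event $\|\hat u\|_1<\delta_0$, the remainder is $\lesssim\|\bar g\|_r^{2k+2}$. The complementary event has probability $O(e^{-cN})$. On it, both the integrand and its Taylor polynomial are bounded, since GD stays in $K$. So the expected remainder is $O(N^{-k-1})$, uniformly in $T$.

Now expand a $j$-linear term using $\bar g=N^{-1}\sum_ng_n$. Group the index tuples by the partition of $\{1,\dots,j\}$ that records which indices coincide. A partition with a singleton contributes zero in expectation. Any other partition has $p\le j/2$ parts. It contributes $N^{-j}N(N-1)\cdots(N-p+1)$ times a number that is independent of $N$ and bounded in $T$.

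Collecting powers of $1/N$ gives the expansions. The coefficient of $N^{-i}$ involves only degrees at most $2i$, so it does not depend on $k\ge i$. In the gap, only the quadratic term contributes at order $1/N$. Hence

$$b_1(T)=\eta\,\mathbb E_x\,D\Phi_T(0;g_x)[(\nabla g_x,\dots,\nabla g_x)]=\Gamma_T.$$

It remains to show that the coefficients converge. With probability $1-O(e^{-cN})$, the loss $\hat l$ is Morse, so GD converges from every start. For fixed $N$, the upper and lower limits of $\mathrm{test}_{N,T}$ as $T\to\infty$ therefore differ by $O(e^{-cN})$. Suppose $a_0,\dots,a_{j-1}$ converge. The expansion then shows that the upper and lower limits of $a_j$ differ by $O(1/N)$. As $N$ is arbitrary, $a_j$ converges. The same induction applies to the $b_j$. ∎

*Proof of Theorem 2.* Write $\Gamma_T=\sum_{t<T}\gamma_{t,T}$ as in (2). The Key Lemma, applied to a perturbation supported at time $t$, gives

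$$|\gamma_{t,T}|\lesssim e^{-ct}+e^{-c(T-t)}.\tag{12}$$

We find the limits of the late and early terms separately.

For the late terms, fix $i=T-t-1$. Almost every orbit converges to a minimum, so bounded convergence gives

$$\gamma_{t,T}\to\eta\sum_k\pi_k\operatorname{tr}\big[C(m_k)(I-\eta H(m_k))^i\big].$$

Summing over $i\ge0$ gives the first sum in (3).

For the early terms, fix $t$. For any smooth $\varphi$, we change variables to $\vartheta_{t+1}$ and integrate by parts:

$$\eta\,\mathbb E_{\theta_0}\Big[\nabla\varphi(\vartheta_T)\cdot Df^{T-t-1}(\vartheta_{t+1})\nabla g_x(\vartheta_t)\Big]=\int(\operatorname{div}j_{x,t})\;\varphi\circ f^{T-t-1}.\tag{13}$$

There is no boundary term, because $j_{x,t}$ is smooth with compact support in the interior of $K$. As $T\to\infty$, the right side tends to $\sum_k\varphi(m_k)\int_{U_k}\operatorname{div}j_{x,t}$.

First choose $\varphi$ equal to $1$ at $m_k$ and $0$ at the other minima. The Key Lemma bounds the left side of (13) by $O(\kappa_t)$. In the limit, this gives $|\int_{U_k}\operatorname{div}j_{x,t}|\lesssim e^{-ct}$, uniformly in $x$. So $F_k(x)$ converges as claimed.

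Next choose $\varphi=g_x$ and average over $x$. Then

$$\gamma_{t,T}\to\sum_k\mathbb E_x\Big[g_x(m_k)\int_{U_k}\operatorname{div}j_{x,t}\Big].$$

Summing over $t\ge0$ gives the second sum in (3).

To finish, split $\Gamma_T$ at $t=T/2$. The bound (12) justifies dominated convergence in each half. ∎

### B.3 Theorem 3

*Proof.* Let $f^\sigma$ denote gradient flow for time $\sigma$, and take $f=f^1$. Put $S=\lfloor\eta T\rfloor$. Split the $T$ updates into $S$ consecutive blocks whose sizes differ by at most one. Each block has duration $1+o(1)$, counting $\eta$ per update. We apply the Key Lemma with horizon $S$.

**Step 1: removing one point.** For $z\in[0,1]$, replace $l_n$ by $l+zg_n$. Let $f+u_s^{n,z}$ be the resulting composition of the updates in block $s$. These maps preserve $K$ by convexity. The sequence $u^{n,0}$ is independent of the centered function $g_n$, so

$$N\,\mathrm{gap}_{N,T}=-\mathbb E\sum_n\big[\Phi_S(u^{n,1};g_n)-\Phi_S(u^{n,0};g_n)\big].\tag{14}$$

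Each summand is bounded, and at most $TB$ are nonzero.

**Step 2: comparing blocks with the flow.** Consider the partial sums $\sum_t\sum_nw_{tn}g_n$ over initial segments of blocks. There are $T$ of them. In each, the total coefficients of the $g_n$ have sum of squares at most $2w_\star$.

Apply (11) with $y=3\log(2TB)$. Outside an event of probability at most $T(2TB)^{-3}$, all these partial sums are $o(1)$ in $C^5$. The exceptional event contributes $o(1)$ to (14), so we work on its complement. Replacing $g_n$ by $zg_n$ changes each partial sum by only $O(w_\star)$.

We claim that any composition of consecutive updates within a block is $o(1)$-close in $C^3$ to the flow of the same duration. This holds uniformly over blocks, $n$ and $z$. Indeed, the $3$-jet $Z_t$ of such a composition obeys

$$Z_{t+1}=Z_t+\eta V(Z_t)+(E_{t+1}-E_t)(Z_t).$$

Here $V$ is the vector field that $-\nabla l$ induces on jets. Likewise, $E_t$ is induced by the negative gradient of a partial sum. Grönwall's inequality bounds the jets, so $|Z_{t+1}-Z_t|\lesssim\eta$. On bounded sets of jets, $E_t=o(1)$ in $C^1$. Summation by parts shows that the last terms add up to $o(1)$ over any segment of the block. Another application of Grönwall's inequality proves the claim.

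In particular, $\|u^{n,z}\|_3=o(1)$. For $0\le\sigma\le1$, define the vector field

$$Y_\sigma[g]=\big(Df^{1-\sigma}\,\nabla g\big)\circ f^\sigma.$$

Let $\sigma_t$ be the time elapsed in its block at update $t$, capped at $1$. The claim and the chain rule give

$$\partial_zu_s^{n,z}=-\sum_{t\in\text{block }s}w_{tn}\big(Y_{\sigma_t}[g_n]+o(1)\big)\quad\text{in }C^2.\tag{15}$$

**Step 3: linearizing.** Write each difference in (14) as

$$\int_0^1D\Phi_S(u^{n,z};g_n)[\partial_zu^{n,z}]\,dz.$$

Use the Key Lemma with $k=2$ to replace the base point $u^{n,z}$ by $0$. Use it with $k=1$ to drop the error in (15). Since $\sum_nw_{tn}=\eta$, the total cost is at most

$$o(1)\sum_s\kappa_s\sum_{t\in\text{block }s}\sum_nw_{tn}=o(1).$$

What remains is

$$\sum_s\sum_{t\in\text{block }s}\sum_nw_{tn}\,D\Phi_S(0;g_n)\big[Y_{\sigma_t}[g_n]\text{ at time }s\big].$$

By the Key Lemma, this sum is bounded for every training set. So we may restore the exceptional event at a cost of $o(1)$.

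The expectation of the sum is a Riemann sum in $\sigma$. Since $Y_\sigma[g_x]$ is Lipschitz in $\sigma$ with values in $C^1$, block $s$ has discretization error $o(1)\kappa_s$. Writing $\vartheta_\sigma=f^\sigma(\theta_0)$, we obtain

$$N\,\mathrm{gap}_{N,T}=\int_0^S\mathbb E_{\theta_0,x}\big[\nabla g_x(\vartheta_S)\cdot Df^{S-\sigma}(\vartheta_\sigma)\nabla g_x(\vartheta_\sigma)\big]\,d\sigma+o(1).$$

**Step 4: taking the limit.** The Key Lemma bounds the integrand by $O(e^{-c\sigma}+e^{-c(S-\sigma)})$. For fixed $\tau=S-\sigma$, the integrand tends to $\sum_k\pi_k\operatorname{tr}[C(m_k)e^{-\tau H(m_k)}]$. For fixed $\sigma$, integration by parts as in (13) shows that it tends to

$$-\sum_k\mathbb E_x\Big[g_x(m_k)\int_{U_k}\operatorname{div}(\rho_\sigma\nabla g_x)\Big].$$

As in Theorem 2, each inner integral is $O(e^{-c\sigma})$, uniformly in $x$. Dominated convergence on each half of $[0,S]$ gives $\Gamma_\infty^{\rm flow}$. ∎

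### B.4 Theorem 4

*Proof of (a).* Use Lemma 2 with balls so small that the GD map $f$ contracts on the doubled ball about each minimum. Call an orbit *trapped* once it enters the ball about a minimum. We first show that

$$\Pr(\vartheta\text{ is not trapped by time }t)\lesssim e^{-ct}.\tag{16}$$

Near a critical point that is not a minimum, $f$ preserves and uniformly expands a cone about the unstable subspace. Consider the points that remain in that point's ball for $n$ steps. They meet each line parallel to an unstable eigenvector in a set of diameter $O(e^{-cn})$. So they have volume $O(e^{-cn})$. Taking a preimage under $f^s$ multiplies volume by at most $e^{\Lambda s}$.

Fix $L>\Lambda/c$. An orbit not trapped by time $t$ consists, up to that time, of at most $n_1=2n_0+1$ stays in cells. Choose $\epsilon>0$ with $n_1(1+L)^{n_1}\epsilon<1$. Some stay must begin at a time $s$ and last more than $Ls+\epsilon t$ steps. Otherwise, induction over the stays would bound their total length by $n_1(1+L)^{n_1}\epsilon t<t$.

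For large $t$, this long stay is in the ball about a critical point that is not a minimum. The volume of such starts is

$$\lesssim\sum_{s\ge0}e^{\Lambda s}e^{-c(Ls+\epsilon t)}\lesssim e^{-c\epsilon t}.$$

This proves (16), after renaming $c$.

Now put $\delta=\|\bar g\|_1$ and suppose $\delta>0$ is small. For a small constant $c'$, Grönwall's inequality gives $|\theta_t-\vartheta_t|\lesssim\delta^{1/2}$ up to time $c'\log(1/\delta)$. If $\vartheta$ is trapped by then, contraction preserves this bound forever. By (16), there is therefore $\alpha>0$ with

$$\sup_T\mathbb E_{\theta_0}|\theta_T-\vartheta_T|\lesssim\delta^\alpha.$$

This bound is trivial for the other values of $\delta$. Since $\vartheta_T$ is independent of the data, $\mathbb E\,\bar g(\vartheta_T)=0$. Hence

$$|\mathrm{gap}_{N,T}|=\big|\mathbb E[\bar g(\theta_T)-\bar g(\vartheta_T)]\big|\lesssim\mathbb E\,\delta^{1+\alpha}\lesssim N^{-(1+\alpha)/2}.\qquad∎$$

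*Proof of (b).* Use the losses (4). Put $\mu=\lambda+1$, and define $\lambda$ by $1-\eta\lambda=(1+\eta)^{-1/\alpha}$. Then $\lambda\to1/\alpha$ as $\eta\to0$.

The quartic part of (4) is positive definite. So one large ball $K$ satisfies confinement for all small $\eta$, and we fix a small admissible $\eta$. The test loss has seven critical points:

- the origin, with Hessian $\operatorname{diag}(-1,\lambda)$;
- the points $(\pm1,0)$, with Hessian $\operatorname{diag}(2,-1)$;
- four nondegenerate global minima $(\pm\sqrt{1+\mu},\pm1)$.

Choose $r\in(0,1/2)$ with $\mu r^2\le\lambda/2$. Let $\rho$ be even in $b$, positive at the origin, and supported in $[-r,r]^2$.

With sample mean $\delta$, the GD updates are

$$a_{t+1}=a_t\big[1+\eta(1-a_t^2+\mu b_t^2)\big],\qquad b_{t+1}=q_tb_t+\eta\delta,$$

where $q_t=1-\eta(\lambda-\mu a_t^2+(\mu^2+1)b_t^2)$. For small $\eta$, both multipliers lie in $[1/2,2]$ on $K$. The gap equals $\mathbb E[\delta b_T]$.

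By symmetry, consider small $\delta>0$. Almost every run converges to a minimum of $\hat l$, and these have $b=\pm1+O(\delta)$. Once $b_t\ge0$, all later values are positive. Let $p(\delta)$ be the probability that a run *crosses*, meaning that $b_0<0$ and some $b_t\ge0$. Then

$$\lim_{T\to\infty}\mathbb E_{\theta_0}b_T=2p(\delta)+O(\delta).\tag{17}$$

We show that $p(\delta)\asymp\delta^\alpha$.

Take $b_0<0$ and $a_0\ne0$. Let $t_*$ be the first time at which $|a_t|>r$ or $b_t\ge0$. Before $t_*$, the value $|a_t|$ grows geometrically and $|b_t|$ decays geometrically. So $t_*$ is finite and $\sum_{t<t_*}(a_t^2+b_t^2)\lesssim1$. Put $P_t=\prod_{s<t}q_s$. For $1\le t\le t_*$, we obtain

$$|a_t|\asymp|a_0|(1+\eta)^t,\qquad P_t\asymp(1+\eta)^{-t/\alpha},\qquad b_t+P_t|b_0|=\eta\delta\sum_{s=1}^t\frac{P_t}{P_s}\asymp\delta.\tag{18}$$

Suppose first that $|b_0||a_0|^{1/\alpha}\le c\delta$, with $c$ small. If $b_{t_*}<0$, then $|a_{t_*}|>r$, so $P_{t_*}\lesssim|a_0|^{1/\alpha}$. But then (18) gives $b_{t_*}>0$, a contradiction. So the run crosses.

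Suppose instead that $|b_0||a_0|^{1/\alpha}\ge\Lambda\delta$, with $\Lambda$ large. Since $|a_{t_*}|\le2r$, we have $P_{t_*}\gtrsim|a_0|^{1/\alpha}$. Thus (18) gives $b_{t_*}\le-\Lambda'\delta$, where $\Lambda'\to\infty$ as $\Lambda\to\infty$. In particular, $|a_{t_*}|>r$.

From then on, $|a_t|$ dominates the orbit of $r$ under $a\mapsto a[1+\eta(1-a^2)]$. This map is increasing on the relevant range, and that orbit increases to $1$. So after a bounded number of steps, $\mu a_t^2\ge\lambda+1/2$ holds permanently. Each intervening step costs $|b_t|$ at most a factor $2$ and an amount $\eta\delta$. For large $\Lambda$, we thus have $b_t\le-4\delta$ throughout these steps.

This inequality then persists. If $(\mu^2+1)b_t^2\le1/4$, then $q_t\ge1+\eta/4$, so $b_{t+1}\le b_t$. Otherwise $b_{t+1}\le b_t/2+\eta\delta\le-4\delta$, because $\delta$ is small. So the run never crosses.

Since $\alpha<1$, the region $\{b_0<0,\ |b_0||a_0|^{1/\alpha}\le\delta\}$ has area $\asymp\delta^\alpha$ inside any fixed square centered at the origin. The two cases therefore give $p(\delta)\asymp\delta^\alpha$.

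Sample means that are not small have probability $O(e^{-cN})$. For each $N$, the mean takes finitely many values. So (17) shows, for all large $N$ and then all large $T$, that

$$\mathrm{gap}_{N,T}\asymp\mathbb E|\delta|^{1+\alpha}\asymp N^{-(1+\alpha)/2}.\qquad∎$$

### B.5 Proofs of corollaries

*Corollary 1.* By (11), $\|\hat u\|_1<\delta_0/2$ with probability $1-O(e^{-cN})$. Replacing a point changes $\hat u$ by $O(1/N)$ in each norm $\|\cdot\|_r$. For large $N$, the Key Lemma applies along the segment between the two perturbations. It bounds the change in $\mathbb E_{\theta_0}\varphi(\theta_T)$ by $O(\|\varphi\|_1/N)$, for all $T$. Kantorovich duality and smooth approximation of Lipschitz functions give the result. For bounded $N$, the claim is trivial. ∎

*Corollary 2.* By definition,

$$\hat\Gamma_T=\frac\eta N\sum_nD\Phi_T(\hat u;g_n-\bar g)\big[\nabla(g_n-\bar g)\text{ at every time}\big].$$

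With probability at least $1-e^{-y}$, we have $\|\bar g\|_3\lesssim\sqrt{y/N}$. For $y\le cN$, this implies $\|\hat u\|_1<\delta_0$. The Key Lemma then lets us replace $\hat u$ and $\bar g$ by zero, at a cost of $O(\sqrt{y/N})$. What remains is an average of independent variables with mean $\Gamma_T$, bounded uniformly in $T$. Hoeffding's inequality finishes the proof. ∎

*Corollary 3.* Each basin is an interval whose endpoints are maxima of $l$ or endpoints of $K$. The currents vanish at the endpoints of $K$. At a maximum $s$, we have $\rho_{t+1}(s)=\rho(s)(1+\eta|l''(s)|)^{-t-1}$. Therefore

$$\sum_{t\ge0}j_{x,t}(s)=-\frac{\rho(s)\,g_x'(s)}{|l''(s)|}.$$

This quantity is added to the outflow of the left basin and subtracted from that of the right basin. Substitution in (3) gives the stated formula.

For the last claim, take $l_x(\theta)=(\theta^2-1)^2/4-x\psi(\theta)$, where $\psi$ is smooth and equals $\theta$ on $\{|\theta|\ge1/2\}$. At every admissible learning rate, $\Gamma_\infty=\frac12+2\rho(0)\psi'(0)$. The value $\psi'(0)$ is arbitrary. ∎
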